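# Shortest Confidence Intervals Based on Thresholding Estimators When the Error Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider confidence sets built around thresholding estimators in a Gaussian linear regression model. The estimators form a class that contains hard-, soft-, and adaptive soft-thresholding. For known error variance, we find the exact infimal coverage of simultaneous confidence rectangles under any design of full rank. For unknown error variance, we prove that the shortest valid interval is unique and symmetric, for every sample size, every threshold, and every confidence level of at least 90%. We also determine its asymptotic length under consistent tuning, whatever the behavior of the degrees of freedom $n-k$. The known-variance ranking of the three estimators is reversed once the squared standardized threshold is at least $\log(n-k)$: hard-thresholding then gives the shortest interval and soft-thresholding the longest.

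## 1 Introduction

This paper concerns confidence sets of fixed shape that are placed around a thresholding estimator and keep their level over the whole parameter space. The main examples are hard-, soft-, and adaptive soft-thresholding. Under orthogonal design the last two are the Lasso and the adaptive Lasso.

Pötscher (2009) computed the infimal coverage of such intervals for hard-thresholding. Pötscher and Schneider (2010) treated all three estimators under orthogonal design, and Schneider (2016) extended their analysis to general designs with a growing number of regressors. The main result of the latter paper, Theorem 12, concerns one coefficient and known error variance. (We use the numbering of arXiv:1308.3201.) It gives the infimal coverage and shows that the shortest valid interval is symmetric. It also implies that length increases from soft- through adaptive soft- to hard-thresholding.

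For unknown variance, both of these papers consider symmetric intervals only. They obtain the infimal coverage for soft-thresholding. For the other two estimators, Schneider (2016) gives bounds, and shows that the known-variance results hold in the limit when $n-k$ grows fast enough.

Later work has taken other directions. Ewald and Schneider (2018) express the infimal coverage of Lasso confidence regions as a minimum over sign vectors, and Amann and Schneider (2023) study adaptive Lasso regions asymptotically. Intervals of variable width are examined by Farchione and Kabaila (2010, 2012). Lin, Bickel and Ding (2026) calibrate symmetric intervals around thresholding estimators in a related problem. To our knowledge, the shortest interval based on hard- or adaptive soft-thresholding has not been identified when the variance is estimated.

Our contributions are the following.

1. Theorem 5 extends Schneider's Theorem 12 from one coefficient to any set of coefficients, and from three rules to a class of rules.
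2. Theorem 6 removes the assumption of known variance from the optimality of symmetric intervals. It holds in finite samples at all levels $1-\alpha\ge0.9$.
3. Theorem 7 and Corollary 8 give the asymptotic length of the shortest interval and show that three different rankings occur. They also show that Schneider's growth condition on $n-k$ is necessary, and they correct one assertion of her Proposition 20.

Section 2 sets up the model. Section 3 contains auxiliary results, Section 4 the main results, and Section 5 a summary. Appendix A gives an overview, and all proofs are in Appendix B.

## 2 The Model and the Estimators

Let $Y\sim\mathcal N(X\theta,\sigma^2I_n)$, where $X$ is a non-random $n\times k$ matrix of rank $k$. Write $\hat\theta_{LS}$ for the least-squares estimator, $s_i^2=((X'X)^{-1})_{ii}$, and $m=n-k$. If $m\ge1$, let $\hat\sigma^2$ be the usual unbiased variance estimator.

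**Definition 1.** A *profile with threshold* $e>0$ is a convex, nonincreasing function $g:[0,\infty)\to[0,\infty)$ such that $g(0)=e$ and $u+g(u)$ is nondecreasing. Its *thresholding rule* is the odd function $\psi$ that vanishes on $[0,e]$ and, for $x>e$, equals the unique solution $u$ of $u+g(u)=x$.

The solution is unique because, by convexity, $u+g(u)$ is strictly increasing wherever it exceeds $e$. We put $g(-u)=-g(u)$ for $u>0$. Hard-, adaptive soft-, and soft-thresholding have the profiles
$$
g_H(u)=(e-u)_+,\qquad g_{AS}(u)=\sqrt{e^2+u^2/4}-u/2,\qquad g_S(u)=e .
$$
The rule associated with the minimax concave penalty, $g(u)=(e-u/\gamma)_+$ with $\gamma>1$, is also included. The SCAD rule is not.

Given a profile $g_i$ with threshold $e_i$ for each component, the estimators for known and unknown variance are
$$
\hat\theta_i=\sigma s_i\,\psi_i\big(\hat\theta_{LS,i}/(\sigma s_i)\big),\qquad
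\tilde\theta_i=\hat\sigma s_i\,\psi_i\big(\hat\theta_{LS,i}/(\hat\sigma s_i)\big).
$$
For $a,b\ge0$ we consider the intervals
$$
C_i(a,b)=[\hat\theta_i-\sigma s_ia,\ \hat\theta_i+\sigma s_ib],\qquad
E_i(a,b)=[\tilde\theta_i-\hat\sigma s_ia,\ \tilde\theta_i+\hat\sigma s_ib].
$$
In the notation of Schneider (2016), $e_i=n^{1/2}\eta_{i,n}$, $a_{i,n}=s_ia$, and $b_{i,n}=s_ib$.

We drop the index $i$ when only one component is involved, and set
$$
\mu=\frac{\theta_i}{\sigma s_i},\quad Z=\frac{\hat\theta_{LS,i}-\theta_i}{\sigma s_i},\quad S=\frac{\hat\sigma}{\sigma},\quad V=\frac\mu S,\quad T=\frac ZS .
$$
Thus $Z\sim\mathcal N(0,1)$ and $mS^2\sim\chi^2_m$ are independent. The standard normal cdf and density are $\Phi$ and $\phi$, the cdf of $T$ is $T_m$, and the density of $S$ is $\rho_m$. The letter $e$ always denotes a threshold.

## 3 Auxiliary Results: Finite-Sample Coverage

Throughout this section $m\ge1$. The interval $E_i(a,b)$ covers $\theta_i$ if and only if $V-b\le\psi(V+T)\le V+a$. Up to a null set, this is the event
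$$
-b+g(V-b)\le T\le a+g(V+a), \tag{1}
$$
where $g(0)$ is read as $-e$ on the left and as $e$ on the right. Let $p(\mu;a,b)$ be the probability of (1). The infimal coverage is $c(a,b)=\inf_\mu p(\mu;a,b)$. Since $p(-\mu;a,b)=p(\mu;b,a)$, we have $c(a,b)=c(b,a)$.

**Proposition 2.** *The function*
$$
p(\mu;a,b)=\int_0^\infty\big[\Phi\big(s(a+g(\mu/s+a))\big)-\Phi\big(s(-b+g(\mu/s-b))\big)\big]\rho_m(s)\,ds \tag{2}
$$
*extends continuously to $[-\infty,\infty]\times(0,\infty)^2$. If $a\ge b>0$, then*
$$
p(\infty;a,b)\le T_m(a)-T_m(-b)\le p(0;a,b). \tag{3}
$$
*The map $h\mapsto c(h,h)$ is continuous on $(0,\infty)$ and increases strictly from 0 to 1.*

The next proposition is the key step towards Theorem 6.

**Proposition 3.** *Let $a>b>0$ and $h=(a+b)/2$. If*
$$
2-\frac eb\ \ge\ \max\Big\{\frac35,\ \frac2{b^2},\ \frac3{1+b^2}\Big\}, \tag{4}
$$
*then $c(h,h)>c(a,b)$.*

At the customary confidence levels, condition (4) holds automatically.

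**Proposition 4.** *If $a\ge b\ge0$ and $c(a,b)\ge0.9$, then $b>0$ and (4) holds.*

## 4 Main Results: Confidence Sets

### 4.1 Known-Variance Case

Fix a nonempty set $I\subseteq\{1,\dots,k\}$ and numbers $a_i,b_i\ge0$ with $a_i+b_i>0$. The vector $(Z_i)_{i\in I}$ is centered normal, with a nonsingular correlation matrix determined by $X$. Define
$$
J_i^{+}=[\,e_i-b_i,\ a_i+g_i(a_i+b_i)\,],\qquad J_i^{-}=[\,-b_i-g_i(a_i+b_i),\ a_i-e_i\,].
$$

**Theorem 5.** *For every design and all profiles the following hold.*

*(a) The infimal simultaneous coverage is*
$$
\inf_{\theta\in\mathbb R^k}P\big(\theta_i\in C_i(a_i,b_i)\text{ for all }i\in I\big)=\min_{d\in\{+,-\}^I}P\big(Z_i\in J_i^{d_i}\text{ for all }i\in I\big).
$$

*(b) For given sums $a_i+b_i$, this coverage is maximized by taking $a_i=b_i$ for all $i$. The maximizer is unique unless the maximum is zero.*

For a single index with $a\ge b$, the minimum in (a) equals $\Phi(a+g(a+b))-\Phi(e-b)$. Inserting $g_H$, $g_S$ and $g_{AS}$ gives the three formulas of Schneider's Theorem 12, and (b) gives its symmetry statement.

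The minimum over sign vectors parallels the Lasso formula of Ewald and Schneider (2018). There the worst case lies at infinite parameter values, whereas here it is approached at finite ones.

Since $g_H<g_{AS}<g_S$ on $(0,\infty)$, part (a) also shows that the known-variance ranking holds for rectangles. Soft-thresholding has the highest infimal coverage and hard-thresholding the lowest.

### 4.2 Unknown-Variance Case

For $0<\alpha<1$, let $h^*$ be the unique solution of $c(h,h)=1-\alpha$.

**Theorem 6.** *For every $n>k$, every design, and every profile the following hold.*

*(a) Let $0<\alpha\le0.1$. Then $E_i(h^*,h^*)$ has infimal coverage $1-\alpha$. Every other interval $E_i(a,b)$ with infimal coverage at least $1-\alpha$ is strictly longer.*

*(b) For every $h>0$,*
$$
c(h,h)\ge T_m(h+g(2h))-T_m(e-h),
$$
*with equality if and only if the rule is soft-thresholding.*

The bound in (b) is that of Propositions 14, 16 and 18 in Schneider (2016). The strict inequality shows that, for hard- and adaptive soft-thresholding, intervals calibrated by this bound are never the shortest.

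For $\alpha>0.1$, Proposition 3 excludes all asymmetric competitors that satisfy (4). We have not proved part (a) in full at those levels.

#### 4.2.1 Comparison of lengths

We now let $n\to\infty$ under consistent tuning, that is, $e=e_n\to\infty$. Let $g(u)=e\,g_1(u/e)$ for a fixed profile $g_1$ with threshold 1, and put
$$
\omega=-g_1'(0+),\qquad \nu=\tfrac12(1+g_1(2))^2,\qquad \tau=\frac e{\sqrt{2m}},\qquad z_\alpha=\Phi^{-1}(1-\alpha).
$$
The pair $(\omega,\nu)$ is $(1,\frac12)$ for hard-, $(\frac12,1)$ for adaptive soft-, and $(0,2)$ for soft-thresholding.

For $\vartheta\ge0$, let $x_\alpha(\vartheta)$ be the solution $x$ of
$$
\Lambda(x,\vartheta):=\sup_{y\in\mathbb R}\int_0^\infty\Phi(-x-\vartheta t)\,\phi(t-y)\,dt=\alpha .
$$
Let $\kappa_m>1$ be the solution $\kappa$ of
$$
K_m(\kappa):=\sup_{\zeta>0}P(\zeta<S<\kappa\zeta)=P\Big(\frac{2m\log\kappa}{\kappa^2-1}<\chi^2_m<\frac{2m\kappa^2\log\kappa}{\kappa^2-1}\Big)=\alpha .
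$$

**Theorem 7.** *Fix $0<\alpha<1/2$ and let $e\to\infty$.*

*(a) If $\tau\to0$, then*
$$
h^*=e+z_\alpha-(\omega+o(1))\,\tau\sqrt{2\log(1/\tau)}+\exp\{-(\nu+o(1))e^2\}.
$$

*(b) If $\tau\to\tau_0\in(0,\infty)$, then $h^*-e\to x_\alpha(\omega\tau_0)$. The function $x_\alpha$ is strictly decreasing, and $x_\alpha(0)=z_\alpha$.*

*(c) If $\tau\to\infty$ and $m\to\infty$, then $(e-h^*)/\tau\to2\omega\,\Phi^{-1}((1+\alpha)/2)$.*

*(d) If $m$ is constant, then $h^*/e$ converges to the unique solution $d\in(0,1]$ of $g_1((\kappa_m-1)d)=d$. In particular $d_H=\kappa_m^{-1}$, $d_{AS}=\kappa_m^{-1/2}$, and $d_S=1$.*

The exponential term in (a) is also present when $\sigma$ is known, and it favors soft-thresholding. The negative term comes from estimating $\sigma$. For a rule with $\omega>0$, coverage is poor only when $V$ lies slightly above $h$. The randomness of $\hat\sigma$ prevents any parameter value from keeping $V$ there. The balance of these two effects decides the ranking.

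**Corollary 8.** *Fix $0<\alpha<1/2$ and let $e\to\infty$. For all large $n$:*

*(a) $h_S^*<h_{AS}^*<h_H^*$ if $e^2\le\varrho\log m$ for a fixed $\varrho<1/2$;*

*(b) $h_{AS}^*<h_S^*<h_H^*$ if $\varrho_1\log m\le e^2\le\varrho_2\log m$ for fixed $1/2<\varrho_1\le\varrho_2<1$;*

*(c) $h_H^*<h_{AS}^*<h_S^*$ if $e^2\ge\log m$.*

Part (c) covers the BIC-type threshold $e^2=\log n$ and the universal threshold $e^2=2\log n$, for every $k<n$.

The reversal can also be seen in small samples. For $n=40$, $k=35$, $\xi_{i,n}=1$, $\eta_{i,n}=0.5$ and level 95%, Schneider (2016) reports a numerically calibrated half-length of about $0.67\,\hat\sigma$ for hard-thresholding. By Theorem 6(b), soft-thresholding needs more than $(0.5+T_5^{-1}(0.95)/\sqrt{40})\,\hat\sigma\approx0.82\,\hat\sigma$.

#### 4.2.2 Consequences for earlier asymptotic results

Theorems 15 and 19 of Schneider (2016) concern hard- and adaptive soft-thresholding. They state that the infimal coverages for known and unknown variance differ by $o(1)$ if $m\to\infty$ and $\tau\to0$. The ratio $\tau$ appears earlier in the distributional results of Pötscher and Schneider (2011).

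Under consistent tuning, the condition $\tau\to0$ is also necessary. Take $h=e$. The known-variance infimal coverage then tends to $1/2$. If $\tau\not\to0$, one of the regimes (b)–(d) of Theorem 7 holds along a subsequence. There $c(e,e)$ tends to $1-\Lambda(0,\omega\tau_0)>1/2$ in regime (b), and to 1 in regimes (c) and (d).

Proposition 20 of the same paper asserts that $c(de,de)\to0$ for every $d<1$, regardless of the behavior of $m$. By Theorem 7(d), this fails for hard- and adaptive soft-thresholding when $m$ is constant. For these two rules, the correct limit can also be deduced from the limit distributions in her Propositions 9(a) and 11(a).

## 5 Summary

For a class of thresholding rules, we obtained the exact infimal coverage of confidence rectangles when the error variance is known. When it is estimated, symmetric intervals remain the unique shortest ones at all levels of at least 90%. Under consistent tuning with $e^2\ge\log(n-k)$, the three classical rules rank in the opposite order from the known-variance case. Whether symmetric intervals are optimal in finite samples at all levels below 90% remains open.

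## Appendix A: Overview of Assumptions and Results

| Setting | Assumptions | Result |
|---|---|---|
| Finite samples, known variance | any set of coefficients, any level | Theorem 5 |
| Finite samples, unknown variance | $n>k$ | Propositions 2–4, Theorem 6(b) |
| Finite samples, unknown variance | $n>k$, $\alpha\le0.1$ | Theorem 6(a) |
| Consistent tuning, unknown variance | $n>k$, $\alpha<1/2$ | Theorem 7, Corollary 8 |

## Appendix B: Proofs

### B.1 Proofs for Section 3

**Proof of Proposition 2.** Conditioning on $S$ in (1) gives (2). Continuity follows by dominated convergence, with
$$
p(\infty;a,b)=T_m(a+g(\infty))-T_m(-b+g(\infty)).
$$
For $a\ge b$, moving $[-b,a]$ to the right cannot increase its $t$-probability. For $\mu=0$, the interval in (1) contains $[-b,a]$. This proves (3).

Hence $c(h,h)$ is continuous, and the infimum defining it is attained at some $\mu\in(0,\infty]$. For each such $\mu$, the interval in (1) grows with $h$. It grows strictly when $V$ is large, which has positive probability. So $c(h,h)$ is strictly increasing. Finally, $2T_m(h-e)-1\le c(h,h)\le2T_m(h)-1$. ∎

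**Proof of Proposition 3.**

*Step 1: Reduction to a derivative.* For $0\le t\le t_0=(a-b)/2$, put
$$
F(t)=\min_{0\le\mu\le\infty}p(\mu;h+t,h-t).
$$
Then $F$ is continuous, $F(0)=c(h,h)$, and $F(t_0)\ge c(a,b)$. Condition (4) is preserved when $b$ increases. It therefore suffices to show that every pair $a>b$ satisfying (4) admits a minimizer $\mu$ of $p(\cdot\,;a,b)$ over $[0,\infty]$ with
$$
\Gamma:=-\frac{d}{dt}\,p(\mu;a+bt,b-bt)\Big|_{t=0}>0 .
$$
Indeed, the upper right Dini derivative of $F$ is then negative on $(0,t_0)$, so $F$ is strictly decreasing.

By (3) there is a minimizer in $(0,\infty]$. If $\mu=\infty$, then
$$
\Gamma=b\,[T_m'(b-g(\infty))-T_m'(a+g(\infty))]>0 .
$$
From now on let $0<\mu<\infty$.

*Step 2: Change of variables.* Put
$$
\bar a=a/b>1,\qquad \bar g(u)=g(bu)/b,\qquad \lambda=2-e/b,
$$
$$
N=m+2,\qquad A=m\mu^2/b^2,\qquad B=\mu^2,\qquad D=A+B-N.
$$
The pair $(V/b,-T/b)$ has density
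$$
q(v,z)=C\mu^{N-1}v^{-N}\exp(-Q/2),\qquad Q=\frac{A+Bz^2}{v^2},\qquad v>0,
$$
where $C$ depends only on $m$ and $b$. Extended by zero, $q$ is smooth on $\mathbb R^2$. It has the integrable derivatives
$$
\partial_vq=\frac{Q-N}{v}\,q,\qquad \partial_zq=-\frac{Bz}{v^2}\,q,\qquad \mu\,\partial_\mu q=(N-1-Q)q=-\partial_v(vq).
$$
The event (1) corresponds to the set
$$
\mathcal C=\{-\bar a-\bar g(v+\bar a)\le z\le1-\bar g(v-1)\}.
$$
In these fixed coordinates, replacing $(a,b)$ by $(a+bt,b-bt)$ translates $\mathcal C$ by $(-t,-t)$. Hence
$$
\Gamma=\int_{\mathcal C}(\partial_v+\partial_z)q .
$$

Up to null sets, $\mathcal C$ arises from the strip $\{-\bar a\le z\le1\}$ by removing $R_1$ and adding $R_2$ and $R_3$, where
$$
\begin{aligned}
R_1&=\{v>1,\ 1-\bar g(v-1)<z<1\},\\
R_2&=\{0<v<1,\ 1<z<1+\bar g(1-v)\},\\
R_3&=\{v>0,\ -\bar a-\bar g(v+\bar a)<z<-\bar a\}.
\end{aligned}
$$
Write $\langle f\rangle=\int_{R_1}fq-\int_{R_2}fq$.

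For fixed $z$, the section of $R_3$ is an interval $0<v<v_z$ with $0\le v_z\le\infty$. Therefore $\partial_vq$ and $\partial_v(vq)$ have nonnegative integrals over $R_3$. Their integrals over the strip vanish. The inequality $p(\mu;a,b)\le T_m(a)-T_m(-b)$ and the equation $\partial_\mu p=0$ thus give, respectively,
$$
\langle1\rangle\ge0,\qquad\langle N-1-Q\rangle\le0. \tag{5}
$$
Moreover $\partial_zq\ge0$ on $R_3$, and the integral of $\partial_zq$ over the strip is $\int[q(v,1)-q(v,\bar a)]\,dv>0$. Hence
$$
\Gamma>\big\langle(N-Q)/v+Bz/v^2\big\rangle. \tag{6}
$$

Since $\lambda>0$, we have $|z|<1$ on $R_1$. So $Q<A+B$ on $R_1$, while $Q>A+B$ on $R_2$. With (5) this gives
$$
0<\langle A+B-Q\rangle\le(D+1)\langle1\rangle,
$$
and so $D>-1$. Finally,
$$
B=\frac{m}{m+b^2}\,b^2+\frac{b^2}{m+b^2}\,(D+2)\ge\min\{b^2,D+2\}. \tag{7}
$$

*Step 3: A second lower bound.* We claim that
$$
\Gamma>\langle Bz/v^2\rangle\qquad\text{if }D\ge0. \tag{8}
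$$
Let $u=v-1$ and $w=-\bar g'$. The function $w$ is defined almost everywhere, is even, takes values in $[0,1]$, and is nonincreasing on $(0,\infty)$. Put $w_+(u)=w(u+1+\bar a)$ and
$$
q_0(u)=q(v,1),\qquad q_1(u)=q(v,1-\bar g(u)),\qquad q_2(u)=q(v,-\bar a-\bar g(v+\bar a)).
$$
Adding $\mu\,\partial_\mu p=0$ to $\Gamma$ gives $\Gamma=\int_{\mathcal C}[\partial_zq-\partial_v(uq)]$.

The integral of $uq$ over the section of $\mathcal C$ at $v$ is locally absolutely continuous in $v$, because the factor $u$ cancels the jump of $\bar g$ at zero. It tends to zero as $v\to0$ and as $v\to\infty$. Integrating its derivative yields
$$
\Gamma=\int_{-1}^\infty\big[(1+uw)q_1-(1+uw_+)q_2\big]\,du .
$$
Since $1+uw_+>0$ and $q_2<q_0$, it follows that
$$
\Gamma>\int(q_1-q_0)\,du+\int uw\,(q_1-q_0)\,du+\int u\,\delta(u)\,q_0\,du,\qquad\delta=w-w_+ .
$$
The first integral equals $\langle Bz/v^2\rangle$. The second is nonnegative, because $u(q_1-q_0)\ge0$.

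For the third, monotonicity of $w$ gives $\delta(u)\ge0$ for $u>0$, and $\delta(-u)\le\delta(u)$ for $0<u<1$. For $0<u<1$ we also have
$$
\log\frac{q_0(u)}{q_0(-u)}=(A+B)\frac{2u}{(1-u^2)^2}-N\log\frac{1+u}{1-u}\ \ge\ D\log\frac{1+u}{1-u}. \tag{9}
$$
If $D\ge0$, pairing $u$ with $-u$ shows that the third integral is nonnegative. This proves (8).

*Step 4: The case $D\ge2$.* By (4) and (7), $B\lambda\ge\min\{b^2,4\}\lambda\ge2$. In view of (8), and since $q_1\ge q_0$ for $u\ge1$, it suffices to show that
$$
q_1(u)-q_0(u)\ge q_0(-u)-q_1(-u)\qquad\text{for }0<u<1 .
$$
Let $y=\bar g(u)\le2-\lambda$. Both sides vanish if $y=0$, so assume $y>0$. The two sides equal $q_0(u)(\exp(x_1)-1)$ and $q_0(-u)(1-\exp(-x_2))$, where
$$
x_1=\frac{By(2-y)}{2(1+u)^2},\qquad x_2=\frac{By(2+y)}{2(1-u)^2}.
$$
From $(1\pm u)^{-2}\ge1\mp2u$ we get $x_1+x_2\ge2By$. For $x\ge0$,
$$
\exp(x)-1\ge x(1+x/2),\qquad 1-\exp(-x)\le x/(1+x/2).
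$$
By these inequalities and (9), the ratio of the two sides is at least
$$
\frac{q_0(u)\,x_1}{q_0(-u)\,x_2}\Big(1+\frac{x_1+x_2}{2}\Big)\ge\frac{2-y}{2+y}\,(1+By).
$$
This is at least 1, because $B(2-y)\ge B\lambda\ge2$. Hence $\Gamma>0$.

*Step 5: The case $-1<D<2$.* Define
$$
(\beta,\gamma)=\begin{cases}\big(1,\ (B-D)/(D+1)\big)&\text{if }D\le B,\\ (B/D,\ 0)&\text{if }D>B.\end{cases}
$$
Then $0<\beta\le1$, $\gamma\ge0$, and $\beta D+\gamma(D+1)=B$.

If $D\le B$, then (7) gives
$$
\beta+\gamma=\frac{B+1}{D+1}\ge\min\Big\{\frac{b^2+1}{3},\ \frac53\Big\}.
$$
If $D>B$, then (7) forces $B\ge b^2$, so $\beta+\gamma\ge b^2/2$. In both cases (4) yields
$$
(\beta+\gamma)\lambda\ge1. \tag{10}
$$

Take $\beta$ times (6) and add $1-\beta$ times (8), which is available whenever $\beta<1$. With (5) this gives $\Gamma>\langle\ell\rangle$, where
$$
\ell(v,z)=\beta\,\frac{N-Q}{v}+\frac{Bz}{v^2}+\gamma(N-1-Q).
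$$
Using $N-A=B-D$, we compute
$$
\ell(1,z)=B(1-z)\big[(\beta+\gamma)(1+z)-1\big].
$$
On $R_1\cup R_2$ we have $1+z>\lambda$. By (10), $\ell(1,z)$ therefore has the sign of $1-z$ for all $z$ occurring there. Furthermore,
$$
v^2\ell(v,z)=\gamma(N-1)v^2+\beta Nv+Bz-\gamma(A+Bz^2)-\beta(A+Bz^2)/v
$$
is increasing in $v$. Thus $\ell>0$ on $R_1$, where $v>1>z$, and $\ell<0$ on $R_2$, where $v<1<z$. So $\langle\ell\rangle>0$, and $\Gamma>0$. ∎

**Proof of Proposition 4.** Letting $\mu\to\infty$ in (1) gives $0.1\ge T_m(-b)\ge\Phi(-b)$. Hence $b>1.28$, and $b>3$ if $m=1$.

Coverage fails whenever $V>b$ and $V+T\le e$. So for all $\mu>0$,
$$
0.1\ge E[\Phi(eS-\mu);\,S<\mu/b]. \tag{11}
$$

*Step 1: $e\le1.4b$.* Suppose otherwise. Taking $\mu=1.4b\zeta$ in (11) gives
$$
0.1\ge E[\Phi(1.4b(S-\zeta));\,S<1.4\zeta]\qquad\text{for all }\zeta>0 .
$$
If $m=1$, take $\zeta=1$ and pair $s=1+x$ with $s=1-x$ for $0<x<0.4$. Since $\rho_1$ is decreasing, the right side is at least $P(1<S<1.4)>0.15$, a contradiction.

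If $m\ge2$, the right side is at least $\frac12P(\zeta<S<1.4\zeta)$, so $K_m(1.4)\le0.2$. For $m>2$, a $\chi^2_2$ variable is the product of a $\chi^2_m$ variable and an independent beta variable. Conditioning on the latter shows $K_m\ge K_2$. For $m=2$ we have $P(S>s)=\exp(-s^2)$, so
$$
K_2(1.4)\ge2^{-1}-2^{-1.96}>0.24 ,
$$
again a contradiction.

*Step 2.* For $b\ge2$, Step 1 already gives (4). Let $1.28<b<2$, which forces $m\ge2$.

The ratio $\rho_m(s)/\rho_2(s)$ is proportional to $(s\exp(-s^2/2))^{m-2}$ and so is nondecreasing on $(0,1)$. Hence $E[S\mid S<1]$ is at least its value for $m=2$, which is $0.599\ldots$. Also $P(S<1)>1/2$, since the median of a chi-square distribution lies below its mean.

Put $r=\min\{e/b,1\}$. Taking $\mu=b$ in (11) and using the convexity of $\Phi$ on $(-\infty,0]$, we get
$$
0.1\ge\tfrac12\,\Phi\big(-b(1-0.59r)\big),\qquad\text{so}\qquad b(1-0.59r)>0.84 .
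$$
As $b<2$, this gives $r<1$. Thus $2-e/b>1$, which proves (4) for $b\ge\sqrt2$. For $b<\sqrt2$ it gives $r<0.7$, so $2-e/b>1.3$. Since $b>1.28$, (4) follows in this case too. ∎

### B.2 Proofs for Section 4

We use the following consequence of Prékopa (1973): if $Z$ has a log-concave density and $K$ is convex, then $x\mapsto P(Z\in K+x)$ is log-concave.

**Proof of Theorem 5.** (a) By (1) with $S=1$, component $i$ is covered if and only if $Z_i\in J_i(\mu_i)$, up to a null set. Suppressing $i$,
$$
J(\mu)=[-b+g(\mu-b),\ a+g(\mu+a)].
$$
This interval tends to $J^+$ as $\mu\downarrow b$ and to $J^-$ as $\mu\uparrow-a$. So the infimum is at most the stated minimum.

The intervals $J^+$ and $J^-$ have the common length $a+b-e+g(a+b)$, and $J^+$ is a translate of $J^-$ to the right. Every $J(\mu)$ is at least this long. For $-a\le\mu\le b$ this is clear. For $\mu>b$, convexity gives
$$
g(\mu-b)-g(\mu+a)\le e-g(a+b),
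$$
and the case $\mu<-a$ is symmetric.

The left endpoint of $J(\mu)$ is at most that of $J^+$, and its right endpoint is at least that of $J^-$. Hence $J(\mu)$ contains a translate of $J^-$ positioned between $J^-$ and $J^+$.

The rectangle $\prod_iJ_i(\mu_i)$ therefore contains a translate of $\prod_iJ_i^-$ by a vector from a box. The vertices of this box correspond to the rectangles $\prod_iJ_i^{d_i}$. A log-concave function on a box attains its minimum at a vertex, which proves (a).

(b) Write $a_i=h_i+t_i$ and $b_i=h_i-t_i$. Then $\prod_iJ_i^{d_i}=K_d+t$, where $K_d$ does not depend on $t$ and $K_{-d}=-K_d$. The function $f_d(t)=P(Z\in K_d+t)$ is log-concave and satisfies $f_d(-t)=f_{-d}(t)$. Thus
$$
f_d(0)\ge\sqrt{f_d(t)f_{-d}(t)}\ge\min_{d'}f_{d'}(t).
$$
Suppose the rectangles have positive volume and $t\ne0$. Equality throughout would make $f_d$ constant on the segment $[-t,t]$. Being real analytic, $f_d$ would then be constant on the whole line through this segment. This is impossible, since $f_d$ is positive and vanishes at infinity. ∎

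**Proof of Theorem 6.** (a) Let $c(a,b)\ge1-\alpha$ and $h=(a+b)/2$. If $a=b$, then $h\ge h^*$ by Proposition 2. Otherwise we may assume $a>b$. Propositions 4 and 3 then give $c(h,h)>1-\alpha$, so $h>h^*$.

(b) Given $S$, the variable $T$ is centered normal and the interval in (1) is $J(V)$. Here $J^-=-J^+$. By the proof of Theorem 5, the conditional coverage is at least $P(T\in J^+\mid S)$. Averaging over $S$ gives the bound, and for soft-thresholding $\mu=\infty$ gives equality.

For any other profile $g(2h)<e$, so $J^+$ is shorter than $2h$. But $J(V)$ has length at least $2h$ when $|V|<h$ or $|V|=\infty$. The inequality is therefore strict for every $\mu\in[-\infty,\infty]$, and the infimum over this range is attained. ∎

**Proof of Theorem 7.**

*Preliminaries.* For $\vartheta>0$, the supremum defining $\Lambda$ is attained, because the integral vanishes as $|y|\to\infty$. Also $\Lambda(x,0)=\Phi(-x)$. So $\Lambda$ is strictly decreasing in each argument. It is Lipschitz in $x$, with limits 1 and 0 as $x\to-\infty$ and $x\to\infty$. This proves that $x_\alpha$ is well defined and has the stated properties.

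Differentiation shows that the supremum defining $K_m$ is attained at $\zeta^2=2\log\kappa/(\kappa^2-1)$. Hence $K_m$ is continuous and increases strictly from 0 to 1.

It suffices to consider $\mu>0$. By (1), $1-p(\mu;h,h)=L(\mu)+U(\mu)$, where
$$
\begin{aligned}
L(\mu)&=E[\Phi(S(g(V-h)-h));\,V>h],\\
U(\mu)&=E[\Phi(-S(h+g(V+h)))]+E[\Phi(-S(h+g(h-V)));\,V<h].
\end{aligned}
$$
Since $2\Phi(-x)\le\exp(-x^2/2)$ for $x\ge0$,
$$
U(\mu)\le(1+h^2/m)^{-m/2}\le(1+h^2)^{-1/2}. \tag{12}
$$

*Part (d).* Let $h=d'e$ for a fixed $d'>0$. Then $U\to0$ uniformly in $\mu$, and
$$
L(\mu)=P\big(V>h,\ T<g(V-h)-h\big).
$$
If $d'>d$, there are $1<\kappa<\kappa_m$ and $\varepsilon>0$ with $g_1((\kappa-1)d')\le d'-\varepsilon$. Then
$$
\sup_\mu L\le K_m(\kappa)+P(T<-\varepsilon e),
$$
and the right side tends to $K_m(\kappa)<\alpha$.

If $d'<d$, there are $\kappa>\kappa_m$ and $\varepsilon>0$ with $g_1((\kappa-1)d')\ge d'+\varepsilon$. Then
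$$
\sup_\mu L\ge K_m(\kappa)-P(T\ge\varepsilon e),
$$
and the right side tends to $K_m(\kappa)>\alpha$. Monotonicity of $c(h,h)$ gives (d).

*Common setup for (a)–(c).* In these cases $m\to\infty$. The variable $W=-\sqrt{2m}\log S$ has a log-concave density proportional to
$$
\exp\Big\{-\frac m2\Big[\exp\big(-t\sqrt{2/m}\big)-1+t\sqrt{2/m}\Big]\Big\}.
$$
Stirling's formula and Taylor expansion show that this density converges to $\phi$ in $L^1$. With log-concavity they also give $E|W|=O(1)$ and
$$
\log P(\pm W>y)\sim-y^2/2\qquad\text{if }y\to\infty,\ y=o(\sqrt m). \tag{13}
$$
We also use the bounds $|\Phi(Sx)-\Phi(x)|\le|\log S|$ and
$$
P(|S-1|>\varepsilon)\le2\exp(-C_\varepsilon m),\qquad C_\varepsilon>0. \tag{14}
$$

If $\omega=0$, the rule is soft-thresholding. Theorem 6(b) then gives
$$
\alpha=\Phi(e-h^*)+O(m^{-1/2})+T_m(-e-h^*).
$$
Hence $h^*-e\to z_\alpha$, which proves (b) and (c). In case (a) we have $e^2=o(m)$, so (14) yields $T_m(-e-h^*)=\exp\{-(2+o(1))e^2\}$. As $m^{-1/2}=o(\tau)$, (a) follows too.

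Now let $\omega>0$, and let $h/e\to1$. For $t>0$ put
$$
\delta_n(t)=e-g\big(h\exp(t/\sqrt{2m})-h\big),\qquad f_n(t)=\Phi(e-h-\delta_n(t)),
$$
and let $f_n(t)=0$ for $t\le0$. With $y=\sqrt{2m}\log(\mu/h)$ we have, uniformly in $\mu$,
$$
L(\mu)=Ef_n(y+W)+O(m^{-1/2}). \tag{15}
$$
The function $\delta_n$ is nondecreasing. For any sequence $t_n=o(\sqrt m)$,
$$
\delta_n(t)=(1+o(1))\,\omega\tau t\qquad\text{uniformly for }0<t\le t_n. \tag{16}
$$

*Part (b).* Take $h=e+x$. By (16) and monotonicity, $f_n(t)\to\Phi(-x-\omega\tau_0t)$ uniformly in $t>0$. So (12) and (15) give $1-c(h,h)\to\Lambda(x,\omega\tau_0)$. Monotonicity in $x$ proves (b).

*Part (c).* Take $h=e-x\tau$ with $x>0$. Then $f_n$ converges to the indicator of $(0,x/\omega)$, uniformly outside any neighborhood of $x/\omega$. Hence
$$
1-c(h,h)\to2\Phi(x/(2\omega))-1,
$$
which proves (c).

*Part (a).* Put $y_n=\sqrt{2\log(1/\tau)}$ and $r_n=\tau y_n$. Then $y_n\to\infty$, $y_n=O(\sqrt{\log m})$, and $m^{-1/2}=o(r_n)$. Take $h=e+x_n$ with $x_n\to x\in\mathbb R$.

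We first evaluate $\sup_\mu L$. Write
$$
\begin{aligned}
\Delta(y)&:=\Phi(-x_n)-Ef_n(y+W)\\
&=\Phi(-x_n)P(W\le-y)+E[\Phi(-x_n)-\Phi(-x_n-\delta_n(y+W));\,W>-y].
\end{aligned}
$$
Both terms are nonnegative. Fix $0<\varepsilon<1/2$.

- If $y\le(1-\varepsilon)y_n$, then by (13) the first term is at least $\tau^{(1-\varepsilon)^2+o(1)}$. This is of larger order than $r_n$.
- If $y>(1-\varepsilon)y_n$, restrict the second term to $W>-\varepsilon y_n$. By (16), it is at least $(1-2\varepsilon+o(1))\,\omega\phi(x)r_n$.
- At $y=(1+\varepsilon)y_n$, (13) gives $P(|W|\ge y)=o(r_n)$. Applying (16) on $\{|W|<y\}$ gives $\Delta(y)\le(1+\varepsilon+o(1))\,\omega\phi(x)r_n$.

As $\varepsilon$ is arbitrary, (15) yields
$$
\sup_\mu L=\Phi(-x_n)-(\omega+o(1))\phi(x)r_n .
$$

Next, let $\mu_n$ be any sequence along which $L(\mu_n)$ stays bounded away from zero. We claim $\mu_n/e\to1$. If $\mu_n/e\le1-\varepsilon$ along a subsequence, then $P(V>h)\to0$. If $\mu_n/e\ge1+\varepsilon$, then $g(V-h)-h\to-\infty$ in probability, because $g_1<1$ on $(0,\infty)$. Either case forces $L(\mu_n)\to0$, which proves the claim.

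On $\{|S-1|\le\varepsilon\}$, the two arguments of $\Phi$ in $U(\mu_n)$ are therefore
$$
-e\,(1+g_1(2)+O(\varepsilon)+o(1))\qquad\text{and}\qquad-e\,(2+O(\varepsilon)+o(1)).
$$
The complementary event is negligible by (14) and $e^2=o(m)$. Since $\nu\le2$, we obtain $U(\mu_n)=\exp\{-(\nu+o(1))e^2\}$.

Apply this to a maximizer $\mu_n$ of $L$ and a maximizer $\mu_n'$ of $L+U$. The quantity $\bar U_n=\sup(L+U)-\sup L$ lies between $U(\mu_n)$ and $U(\mu_n')$. Hence
$$
1-c(h,h)=\Phi(-x_n)-(\omega+o(1))\phi(x)r_n+\bar U_n,\qquad\bar U_n=\exp\{-(\nu+o(1))e^2\}.
$$
Constant sequences $x_n$ show that $h^*-e\to z_\alpha$. Taking $x_n=h^*-e$ and linearizing $\Phi$ then proves (a). The last term in (a) equals $(1+o(1))\bar U_n/\phi(z_\alpha)$. ∎

**Proof of Corollary 8.** In cases (a) and (b) we have $\tau\to0$ and $r_n=m^{-1/2+o(1)}$, so Theorem 7(a) applies.

In case (a), $r_n$ is negligible compared with $\exp\{-(1+o(1))e^2\}$. The order is then decided by $\nu_H=\frac12<\nu_{AS}=1<\nu_S=2$.

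In case (b), the exponential term is of larger order than $r_n$ for hard-thresholding, and is $o(r_n)$ for the other two rules. Thus $(h^*-e-z_\alpha)/r_n$ tends to $+\infty$ for hard-, to $-1/2$ for adaptive soft-, and to 0 for soft-thresholding.

In case (c), every subsequence has a further subsequence in one of the four regimes of Theorem 7. In regimes (b)–(d), the stated order follows directly from that theorem. In regime (a), $h^*>e$ eventually. By (12), which also bounds $T_m(-e-h^*)$, the exponential term is at most a constant multiple of
$$
(1+m^{-1}\log m)^{-m/2}=O(m^{-1/2})=o(r_n).
$$
Hence $(h^*-e-z_\alpha)/r_n\to-\omega$, and the claim follows from $\omega_H>\omega_{AS}>\omega_S$. ∎
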